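\documentclass[a4paper,12pt]{article}
\usepackage[authoryear]{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\usepackage{amsthm,amsmath,amssymb,fullpage}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem*{condA}{Condition A}

\newcommand{\prob}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\cov}{\mathsf{C}}
\newcommand{\nm}{\mathsf{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Misspecified rank likelihoods and posterior inference on the area under the ROC curve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rank likelihood removes the unknown transformation from the binormal model for an ROC curve, and from transformation models in general. It is an integral whose dimension is the sample size, and little is known about it when the model is wrong. For smooth log-concave working models, we show that the rank score equals a linear rank statistic up to a polylogarithmic error, uniformly over all distributions with a continuous response. This identifies the target of the rank posterior and gives a misspecified Bernstein--von Mises theorem. For the binormal model, the theorem applies to every pair of overlapping continuous score distributions. We then find the exact range of the asymptotic bias for the area under the curve (AUC); its supremum over distributions and group proportions is about $0.541$. Finally, we prove that changing the model does not remove the bias: no regular finite-dimensional rank likelihood in this class gives a model-free posterior for the AUC.
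\end{abstract}

\section{Introduction}
\label{S:intro}

The receiver operating characteristic (ROC) curve describes how well a score separates two groups, and the area under it (AUC) is its usual summary. If $U$ and $V$ are independent continuous scores from Group~1 and Group~0, then the AUC is $\theta^\star=\prob(U>V)$. The data are $m$ copies of $U$ and $n$ copies of $V$, and we write $N=m+n$.

The standard model in this area is \emph{binormality}: for an unknown increasing $H$, we have $H(U)\sim\nm(a,b^2)$ and $H(V)\sim\nm(0,1)$. The probability of the observed ranks is free of $H$, so it can be maximized over $(a,b)$ \citep{zou} or combined with a prior \citep{gu}. How much the answer depends on binormality is an old question, studied mainly through numerical experiments \citep{hanley,walsh}.

\citet{wang} proposed a Gibbs posterior for the AUC that uses no model. They argued that a Bayesian analysis can be model-free only at the price of many parameters, and they reported simulations in which the binormal rank posterior under-covers. As a possible explanation, they suggested that its mean approaches $\theta^\star$ more slowly than its spread vanishes. This leaves three questions. What does a rank posterior do when its model is false? How wrong can the binormal answer be? Could another rank likelihood, with finitely many parameters, be right about the AUC for every distribution?

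We answer all three. The main result is an expansion of the rank likelihood under an arbitrary true distribution, for a class of working models that also includes rank regression with covariates. It shows that the rank posterior behaves like a Gibbs posterior for a certain variational risk, and is asymptotically normal around an estimator of that risk's minimizer. For the binormal model the minimizer is unique, and the implied AUC can differ from $\theta^\star$ by more than one half. The answer to the third question is no, throughout the regular models of our class.

Section~\ref{S:background} sets up the problem and discusses earlier work. Section~\ref{S:main} gives the general theory, followed by its consequences for the AUC. Section~\ref{S:examples} has two explicit examples, and Section~\ref{S:discuss} concludes. Proofs are in the appendices.

\section{Background}
\label{S:background}

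\subsection{Transformation models and rank likelihoods}

Let $(X_i,Y_i)$, $i=1,\ldots,N$, be independent, with $X_i$ in a Borel subset of a Euclidean space and $Y_i$ real. There are finitely many strata. Stratum $j$ supplies $\lambda_jN+o(N^{1/2})$ observations with distribution $\prob_j$, where $\lambda_j>0$. Write $\prob=\sum_j\lambda_j\prob_j$ and $\E$ for the corresponding expectation. Our only standing assumption on $\prob$ is that $Y$ has a continuous distribution function $F$, so that $T=F(Y)$ is uniform on $(0,1)$. A single stratum gives iid sampling. In the \emph{two-group problem}, the strata consist of copies of $(1,U)$ and $(0,V)$, with $\lambda_1=\lambda$ and $\lambda_0=1-\lambda$.

The \emph{working model}, which need not be true, says that $H(Y)$ has conditional density $z\mapsto e^{-\Psi_\beta(z,x)}$ given $X=x$. Here $H$ is increasing and $\beta$ lies in a compact convex set $\BB\subset\RR^p$ with nonempty interior. Primes on $\Psi$ denote derivatives in $z$, and dots denote derivatives in $\beta$.

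\begin{condA}
The function $\Psi$ is three times continuously differentiable in $(\beta,z)$. Uniformly in $(\beta,x)$, it and its derivatives up to order three are bounded by a polynomial in $|z|$, and $\Psi''$ has a positive lower bound on each bounded set of $z$.
\end{condA}

This covers normal and logistic location--scale models with bounded covariates. Examples are the binormal and bilogistic ROC models, their covariate-adjusted versions \citep[e.g.,][]{sewak}, normal rank regression \citep{pettitt}, and the proportional odds model.

Let $X_{[k]}$ be the covariate attached to the $k$th smallest response. The rank likelihood is
\begin{equation}
\label{eq:lik}
L_N(\beta)=\int_{z_1<\cdots<z_N}\exp\Bigl\{-\sum_{k=1}^N\Psi_\beta(z_k,X_{[k]})\Bigr\}\,dz .
\end{equation}
For a prior density $\pi$ and a learning rate $\omega>0$, the rank posterior is
\[ \Pi_N(d\beta)\propto L_N(\beta)^\omega\,\pi(\beta)\,d\beta, \]
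with $\omega=1$ the Bayesian choice. In the two-group problem, $\vartheta(\beta)$ denotes the AUC under the working model, and the posterior for the AUC is the distribution of $\vartheta(\beta)$ under $\Pi_N$.

\subsection{Related results}

Most of the available theory assumes that the model is true. \citet{bickelritov} proved local asymptotic normality and efficiency of the ranks in transformation models. \citet{hnw} treated Gaussian copulas, and \citet{hoffbasu} recently added an efficiency theorem for binary responses. \citet{gu} proved consistency of the binormal rank posterior at almost every parameter value.

Under a false model, the well-understood case is proportional hazards. There the integral \eqref{eq:lik} is Cox's partial likelihood, and its closed form allowed \citet{struthers} and \citet{lin} to find the limit and the sandwich variance of the maximizer. \citet{kosorok} treated a different procedure, nonparametric maximum likelihood, in misspecified frailty models.

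For two-sample rank probabilities with no closed form, the closest earlier work is that of \citet{berk}, on the limit of $N^{-1}$ times the log likelihood ratio, and of \citet{savage}, on its limit distribution for a fixed alternative. The first-order statement \eqref{eq:value} below is of the Berk--Savage type. Those results describe $\log L_N$ on the scales $N$ and $N^{1/2}$, whereas the shape of a posterior depends on its order-one changes with $\beta$. The misspecified Bernstein--von Mises theorem of \citet{kleijn} takes an expansion at this finer scale as a hypothesis. We know of no earlier such expansion for a misspecified rank likelihood without a closed form. The difficulty is that the observed ordering is typically exponentially unlikely, under the working model, compared with the orderings that the model would generate. Contiguity arguments are therefore unavailable.

Our proof shows instead that the spacings of the latent variables in \eqref{eq:lik} are close, in relative entropy, to independent exponentials. Product approximation of log-concave measures is a familiar idea \citep[e.g.,][]{lacker}. We also borrow the least favorable direction from semiparametric theory \citep{bkrw}, the linearization of rank statistics from \citet{chernoff}, and the logarithmic change of variables from geometric programming \citep{duffin}.

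\section{Rank posteriors under misspecification}
\label{S:main}

\subsection{Definition of the target}

Let $\HH$ be the set of continuously differentiable $h:(0,1)\to\RR$ such that $h'>0$, $\log h'$ is integrable, and $h(T)$ has moments of all orders. Define the \emph{rank risk}
\begin{equation}
\label{eq:risk}
R(\beta)=\inf_{h\in\HH}\E\{\Psi_\beta(h(T),X)-\log h'(T)\}.
\end{equation}
Lemma~\ref{lem:pop} in Appendix~A shows that the infimum is attained at a unique $h=h_\beta$. Put $Z=h(T)$ and $q=1/h'$. Inside an expectation, $\Psi$ and its derivatives are evaluated at $(\beta,Z,X)$, and functions on $\RR$ are evaluated at $Z$. The minimizer is characterized by
\begin{equation}
\label{eq:euler}
\E\Psi'=0,\qquad q(t)=\E\{\Psi'\,1(T>t)\},\quad 0<t<1.
\end{equation}

Let $\VV$ be the Hilbert space of locally absolutely continuous $w:\RR\to\RR$ with $\|w\|^2=\E(w'^2+\Psi''w^2)<\infty$. The same lemma gives a unique $v\in\VV^p$ with
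\begin{equation}
\label{eq:v}
\E\{v'w'+(\Psi''v+\dot\Psi')w\}=0\quad\text{for all $w\in\VV$}.
\end{equation}
Define
\[ s(z,x)=v'(z)-\Psi_\beta'(z,x)v(z)-\dot\Psi_\beta(z,x),\qquad J=\E(\ddot\Psi+v\dot\Psi'^\top), \]
and $\Sigma=\sum_j\lambda_j\cov_j\{s(Z,X)\}$, where $\cov_j$ is covariance under $\prob_j$. By \eqref{eq:v}, $J$ is symmetric and
\begin{equation}
\label{eq:J}
u^\top Ju=\min_{w\in\VV}\E\{w'^2+\Psi''w^2+2w\,u^\top\dot\Psi'+u^\top\ddot\Psi u\},
\end{equation}
with the minimum at $w=u^\top v$. Finally, with $t_k=k/(N+1)$, define the linear rank statistic
\[ S_N=\sum_{k=1}^N s\bigl(h(t_k),X_{[k]}\bigr). \]
All of these objects depend on $\beta$ and $\prob$.

\subsection{Asymptotic properties}

\begin{thm}
\label{thm:expand}
Assume Condition~A. There is a constant $C$, depending on the working model and the sampling design but not on the distributions $\prob_j$, with the following property. For every $\beta\in\BB$ and $N\geq C$, with probability at least $1-N^{-1}$,
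\begin{equation}
\label{eq:value}
\sup_{\tilde\beta\in\BB}\bigl|N^{-1}\log\{N!\,L_N(\tilde\beta)\}+R(\tilde\beta)\bigr|\leq N^{-1/2}(\log N)^C,
\end{equation}
and, for all $|u|\leq N^{-1/8}$ with $\beta+u\in\BB$,
\begin{equation}
\label{eq:score}
\bigl|\nabla\log L_N(\beta+u)-S_N+NJu\bigr|\leq(1+N|u|^2)(\log N)^C.
\end{equation}
Moreover, $R$ is Lipschitz and
\begin{equation}
\label{eq:taylor}
R(\beta+u)=R(\beta)+u^\top\E\dot\Psi+\tfrac12u^\top Ju+o(|u|^2),\quad u\to0.
\end{equation}
\end{thm}

\begin{proof}
See Appendix~B.
\end{proof}

No smoothness, tail or support condition is placed on $\prob$, and $\prob$ need not be near the model. Call $\prob$ \emph{regular} if $R$ has a unique minimizer $\beta^\dagger$, this point is interior to $\BB$, and $J$ is positive definite there.

\begin{thm}
\label{thm:bvm}
Assume Condition~A, let $\prob$ be regular, and evaluate $h$, $s$, $J$ and $\Sigma$ at $\beta^\dagger$. Any maximizer $\hat\beta_N$ of $L_N$ on $\BB$ satisfies
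\[ N^{1/2}(\hat\beta_N-\beta^\dagger)=J^{-1}N^{-1/2}\sum_{i=1}^Ns(Z_i,X_i)+o_p(1)\to\nm(0,J^{-1}\Sigma J^{-1}) \]
in distribution. If $\omega>0$ is fixed and the prior density is positive and continuous at $\beta^\dagger$, then
\[ \bigl\|\Pi_N-\nm\bigl(\hat\beta_N,(\omega NJ)^{-1}\bigr)\bigr\|_{\rm TV}\to0\quad\text{in probability}. \]
The posterior mean of any continuously differentiable $\vartheta(\beta)$ is $\vartheta(\hat\beta_N)+o_p(N^{-1/2})$.
\end{thm}

\begin{proof}
See Appendix~C.
\end{proof}

We record some consequences. In the two-group problem, write $\theta^\dagger=\vartheta(\beta^\dagger)$.

\begin{itemize}
\item Suppose that $\dot\vartheta=\nabla\vartheta(\beta^\dagger)\neq0$, and put $\sigma^2=\dot\vartheta^\top J^{-1}\dot\vartheta$ and $\tilde\sigma^2=\dot\vartheta^\top J^{-1}\Sigma J^{-1}\dot\vartheta$. If $\tilde\sigma>0$, the equal-tailed $100(1-\alpha)$\% credible interval covers $\theta^\dagger$ with limiting probability
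\[ 2\Phi\bigl\{\Phi^{-1}(1-\alpha/2)\,\sigma/(\omega^{1/2}\tilde\sigma)\bigr\}-1, \]
where $\Phi$ is the standard normal distribution function. The learning rate that calibrates the interval, in the sense of \citet{syring}, is thus $\sigma^2/\tilde\sigma^2$. If the two-group model holds at $\beta^\dagger$, then $\Sigma=J$ (Appendix~C) and this rate is one.

\item If $\theta^\dagger\neq\theta^\star$, then coverage of the true AUC tends to zero. Tuning does not help. By \eqref{eq:value}, the posterior concentrates at $\beta^\dagger$ for any learning rates $\omega_N$, data-driven or not, with $N\omega_N\to\infty$ in probability.

\item Suppose that $\Psi_\beta(z,x)=\Psi_0(z-\beta^\top x)$ and $X$ has nonsingular covariance. The objective in \eqref{eq:risk} is jointly convex, so $R$ is convex. The expectation in \eqref{eq:J} is $\E\{w'^2+\Psi''(w-u^\top X)^2\}$, so $J$ is positive definite. Hence $\prob$ is regular whenever $R$ has an interior minimizer.
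\end{itemize}

\subsection{The binormal model}

Take $\beta=(a,\log b)\in\RR^2$, so that $\vartheta(\beta)=\Phi\{a(1+b^2)^{-1/2}\}$. Condition~A holds on every compact rectangle. The improper prior of \citet{gu} is flat in $\beta$. We say that the groups \emph{overlap} if
\begin{equation}
\label{eq:overlap}
\prob(U_1<V_1<U_2)>0\quad\text{and}\quad\prob(V_1<U_1<V_2)>0.
\end{equation}
This says exactly that both components, $\tau_{10}$ and $\tau_{01}$, of the Mann--Whitney variance used by \citet{wang} are positive. Because the scale is unknown, the objective in \eqref{eq:risk} is no longer jointly convex. Convexity reappears when $h$ is parametrized by $\log h'$.

\begin{thm}
\label{thm:binormal}
Let $U$ and $V$ have any continuous distributions satisfying \eqref{eq:overlap}.
\begin{enumerate}
\item[(a)] The binormal rank risk has a unique minimizer $\beta^\dagger$ on $\RR^2$, and $J$ is positive definite there. It is the only $\beta$ for which $h_\beta(T)$ has mean $a$ and variance $b^2$ in Group~1.
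\item[(b)] Theorem~\ref{thm:bvm} applies on every compact rectangle with $\beta^\dagger$ in its interior. With $\hat\beta_N$ defined on such a rectangle, its conclusions about $\Pi_N$ and the posterior mean of the AUC also hold for $\omega=1$ and the flat prior on all of $\RR^2$.
\end{enumerate}
\end{thm}

\begin{proof}
See Appendix~D.
\end{proof}

So the slow convergence suggested by \citet{wang} does not occur. The posterior mean always approaches $\theta^\dagger$ at the rate $N^{-1/2}$, which is also the order of the posterior spread. Asymptotic under-coverage comes only from $\theta^\dagger\neq\theta^\star$ or from $\Sigma\neq J$. Neither happens under binormality, so the declining coverage reported in their binormal example is not a large-sample property of the exact posterior.

The next result says exactly how far $\theta^\dagger$ can be from the truth.

\begin{thm}
\label{thm:bias}
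For the binormal working model, under \eqref{eq:overlap},
\begin{equation}
\label{eq:region}
-\Bigl(\frac{1-\theta^\star}{\theta^\star}\Bigr)^{1/2}\leq\Phi^{-1}(\theta^\dagger)\leq\Bigl(\frac{\theta^\star}{1-\theta^\star}\Bigr)^{1/2}.
\end{equation}
As the score distributions and $\lambda$ vary, the pairs $(\theta^\star,\theta^\dagger)$ are dense in this region. Consequently,
\[ \sup|\theta^\dagger-\theta^\star|=\max_{t\geq0}\Bigl\{\Phi(t)-\frac{t^2}{1+t^2}\Bigr\}\approx0.541. \]
\end{thm}

\begin{proof}
See Appendix~E.
\end{proof}

For instance, a classifier with AUC arbitrarily near $0.5$ can have its posterior concentrate at $0.84$. Our constructions for these extreme cases use very unequal groups. A balanced example is given in Section~\ref{S:examples}.

\subsection{No regular rank likelihood is model-free}

A small model can estimate a functional correctly even when the model is false; the normal likelihood does so for a mean. One might hope for a rank likelihood that does the same for the AUC, which is itself invariant to increasing transformations.

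\begin{thm}
\label{thm:no}
Take any two-group working model satisfying Condition~A, and let $\prob$ be regular. Suppose that, on some interval, both group densities of $Z=h_{\beta^\dagger}(T)$ are bounded away from zero and $\Psi'_{\beta^\dagger}(\cdot,0)\neq\Psi'_{\beta^\dagger}(\cdot,1)$. Then there are regular distributions $\prob^\eps$, with the same $\lambda$ and the same $\beta^\dagger$, such that $d\prob^\eps/d\prob\to1$ uniformly as $\eps\downarrow0$ and the AUC of $\prob^\eps$ differs from $\theta^\dagger$. Under each of them, the rank posterior for the AUC is inconsistent and its equal-tailed credible intervals have coverage tending to zero.
\end{thm}

\begin{proof}
See Appendix~F.
\end{proof}

The hypothesis holds at every regular member of the working model whose two group distributions differ. Thus a model that behaves regularly at even one such member fails arbitrarily close to it, however large $p$ is. Within this class, this proves the claim of \citet{wang} that model-free inference on the AUC cannot come from a likelihood with few parameters.

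\section{Examples}
\label{S:examples}

\emph{Example 1: binormal bias with equal groups.} Let $c=(2\log2)^{1/2}$. Let $U$ be a standard normal variable conditioned on $(-\infty,-c)\cup(0,c)$, let $V$ be one conditioned on the complement, and take $\lambda=1/2$. At $(a,b)=(0,1)$, equation \eqref{eq:euler} is solved by $h=\Phi^{-1}$, so $Z=Y$. The normal density satisfies $\phi(0)=2\phi(c)$, so $U$ has mean zero, and its second moment is one by symmetry. Theorem~\ref{thm:binormal} gives $\theta^\dagger=1/2$, while $\theta^\star=\{2\Phi(c)-1\}^2\approx0.579$.

\medskip\noindent
\emph{Example 2: proportional odds.} Let the two working distributions be logistic and differ by a shift $\beta$, with $0$ interior to $\BB$. At $\beta=0$, $h$ is the logit function and $\dot\Psi=-X(2T-1)$, so
\[ \dot R(0)=-\lambda(1-\lambda)(2\theta^\star-1). \]
Since $R$ is convex and $J>0$, the differences $\theta^\dagger-1/2$ and $\theta^\star-1/2$ always have the same sign. By Theorem~\ref{thm:bias}, the binormal model has no such guarantee. Nevertheless, Theorem~\ref{thm:no} shows that the proportional odds posterior misses the value of the AUC near every interior nonzero shift.

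\section{Conclusion}
\label{S:discuss}

A rank posterior has a definite target and a normal limit whether or not its model is true. The target is the minimizer of \eqref{eq:risk}, and a learning rate can calibrate inference about it. But the AUC it implies need not be the true one, and adding finitely many parameters does not change this. When the AUC is the goal and the model is in doubt, these results support the use of a loss that targets it directly.

Our proofs use a continuous scalar response and log-concavity. Ties, unbounded covariates, and copula rank likelihoods are not covered. Nor are extreme-value errors, for which $\Psi$ grows exponentially. It also remains to find the analog of \eqref{eq:region} for a fixed $\lambda$, or for concave ROC curves.

\appendix

\section{Preliminary lemmas}

Throughout, $c$ and $C$ are positive constants and $\Lambda=(\log N)^C$. They may change from line to line, and $N$ is large. Except in Lemma~\ref{lem:sums}(b), the constants in Appendices~A and~B depend only on the working model and the design. Put
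\[ \tau(t)=\min(t,1-t),\qquad \ell(t)=\log\{e/\tau(t)\},\qquad k_*=\min(k,N+1-k). \]
Call $f(t,x)$ \emph{tame} if it is locally absolutely continuous in $t$ and $|f|+\tau|\partial_tf|\leq C\ell^C$. A tame function of $t$ alone has variation at most $\Lambda$ on $[t_1,t_N]$, so
\begin{equation}
\label{eq:riemann}
\sum_{k<N}f(\tilde t_k)=N\int_0^1f+O(\Lambda)\quad\text{for any $\tilde t_k\in[t_k,t_{k+1}]$}.
\end{equation}

Suppose that $\Psi_\beta(0,x)\leq C_0$. Since $\Psi$ is convex in $z$ and $e^{-\Psi}$ integrates to one, $\Psi$ exceeds $C_0+1$ at $\pm(1+e^{C_0+1})$. Convexity then gives
\begin{equation}
\label{eq:drift}
\operatorname{sign}(z)\,\Psi_\beta'(z,x)\geq c\quad\text{for $|z|\geq C$}.
\end{equation}

\begin{lem}
\label{lem:pop}
Fix $\beta$. Equation \eqref{eq:euler} has a solution $h\in\HH$ that maps onto $\RR$, and any solution in $\HH$ is the unique minimizer in \eqref{eq:risk}. Equation \eqref{eq:v} has a unique solution $v$. It is continuously differentiable and, with $g=v'\circ h$,
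\begin{equation}
\label{eq:g}
\E(\Psi''v+\dot\Psi')=0,\qquad q(t)g(t)=-\E\{(\Psi''v+\dot\Psi')1(T>t)\}.
\end{equation}
Also, $c\tau\leq q\leq C\tau\ell^C$ and $|q'|+|(qg)'|\leq C\ell^C$, and $h$, $\log q$, $v\circ h$ and $g$ are tame.
\end{lem}

\begin{proof}
\emph{Existence of $h$.} Let $\psi(z,t)=\E\{\Psi_\beta'(z,X)\mid T=t\}$. Map a distribution function $Q$ to the one with density
\[ \rho(z)\propto\exp\Bigl\{-\int_0^z\psi(y,Q(y))\,dy\Bigr\}. \]
By Condition~A and \eqref{eq:drift}, every such density satisfies
\begin{gather}
c\exp\{-C(1+|z|)^C\}\leq\rho(z)\leq Ce^{-c|z|},\label{eq:rho1}\\
\rho(y)\leq C\rho(z)e^{-c|y-z|}\quad\text{if $0\leq z\leq y$ or $y\leq z\leq0$}.\label{eq:rho2}
\end{gather}
The distribution functions whose densities obey \eqref{eq:rho1} form a convex set that is compact in the supremum norm. The map is continuous on this set. To see this, approximate the bounded measurable map $t\mapsto\psi(\cdot,t)\in C[-M,M]$ in $L^1(0,1)$ by a continuous one. The lower bound in \eqref{eq:rho1} makes the resulting error in $\psi(y,Q(y))$ small in $L^1[-M,M]$, uniformly in $Q$. The normalizing constants converge by \eqref{eq:drift} and dominated convergence.

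Schauder's theorem gives a fixed point $Q$, with continuous positive density $\rho$. Set $h=Q^{-1}$, so that $q=\rho\circ h$. Integrating $\rho'=-\psi(z,Q(z))\rho$ gives \eqref{eq:euler}. By \eqref{eq:rho1} and \eqref{eq:rho2}, $\tau\leq Cq\leq Ce^{-c|h|}$, so $|h|\leq C\ell$. Then \eqref{eq:euler} gives $|q'|\leq C\ell^C$ and $q\leq C\tau\ell^C$. Hence $h\in\HH$, and $h$ and $\log q$ are tame.

\emph{Minimality.} If $h\in\HH$ solves \eqref{eq:euler} and $\tilde h\in\HH$, then convexity and Fubini's theorem give
\[ \E\{\Psi_\beta(\tilde h(T),X)-\Psi\}\geq\E\{\Psi'\,(\tilde h-h)(T)\}=\int_0^1\Bigl(\frac{\tilde h'}{h'}-1\Bigr)\geq\int_0^1\log\frac{\tilde h'}{h'}. \]
The first inequality is strict unless $\tilde h=h$.

\emph{The function $v$.} For $w\in\VV$ and $z\geq0$, the Cauchy--Schwarz inequality gives
\[ |w(z)-w(0)|^2\leq C\int_0^zw'(y)^2e^{c(z-y)/2}\,dy, \]
and similarly for $z\leq0$. Also $|w(0)|\leq C\|w\|$, because $\rho$ and $\Psi''$ are bounded below on $[-1,1]$. Multiplying by $\rho(z)$, integrating, and using \eqref{eq:rho2}, we get $\E w^2\leq C\|w\|^2$. The Riesz theorem now gives a unique solution of \eqref{eq:v}, with $|v(0)|\leq C$. Testing against constants and primitives of test functions gives \eqref{eq:g}, and so $v'$ is continuous.

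Consider one coordinate of $v$, and a point $z\geq0$ with $v(z)>0$. Let $z_2\leq\infty$ be the next zero of $v$. At $z_2$, the value or limit of $\rho v'$ is nonpositive, and $\Psi''v\geq0$ on $(z,z_2)$. Thus \eqref{eq:g} and \eqref{eq:rho2} give
\[ \rho(z)v'(z)\leq\E\{|\dot\Psi'|\,1(Z>z)\}\leq C(1+z)^C\rho(z). \]
The same argument applies to $-v$ and to $z\leq0$. So $v$ is polynomially bounded and, by \eqref{eq:g}, so is $v'$. The remaining claims follow from \eqref{eq:g} and $g'=\{(qg)'-q'g\}/q$.
\end{proof}

\begin{lem}
\label{lem:sums}
Let $f$ be tame and continuously differentiable in $t$.
\begin{enumerate}
\item[(a)] For fixed $\gamma>0$, with probability at least $1-N^{-\gamma}$, for all $k\leq N$,
\[ \Bigl|\sum_{i\leq k}f(t_i,X_{[i]})-N\E\{f(T,X)1(T\leq k/N)\}\Bigr|\leq\Lambda k^{1/2}, \]
and likewise for the largest $k$ indices and the event $T>1-k/N$.
\item[(b)] With $f^\circ(t)=\E[\partial_tf(T,X)\{1(t\leq T)-T\}]$,
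\[ \sum_kf(t_k,X_{[k]})=\sum_i\{f(T_i,X_i)+f^\circ(T_i)\}+o_p(N^{1/2}). \]
\end{enumerate}
\end{lem}

\begin{proof}
The average distribution of the observations has density $1+o(N^{-1/2})$ with respect to $\prob$.

(a) Apply Bernstein's inequality and a union bound, after discarding the event that some $\tau(T_i)<N^{-\gamma-2}$. With the stated probability, for all $k$, the number of $T_i\leq k/N$ is $k+O(\Lambda k^{1/2})$, and $\sum_if(T_i,X_i)1(T_i\leq k/N)$ is within $\Lambda k^{1/2}$ of the stated centering. The same holds from the upper end. By the bounds on the counts, replacing this sum with $\sum_{i\leq k}f(T_{(i)},X_{[i]})$ costs $O(\Lambda k^{1/2})$, and $|T_{(i)}-t_i|\leq\Lambda i_*^{1/2}/N$. Therefore $|f(T_{(i)},x)-f(t_i,x)|\leq\Lambda i_*^{-1/2}$: use the derivative bound if $i_*$ exceeds a sufficiently large power of $\log N$, and the bound on $f$ otherwise. Summing proves (a).

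(b) Let $F_N(t)=\#\{j:T_j\leq t\}/(N+1)$. We must linearize the sum of the differences $f(F_N(T_i),X_i)-f(T_i,X_i)$. Fix $\eps>0$. Since $\sup_t|F_N(t)-t|=O_p(N^{-1/2})$, Taylor's formula and dominated convergence show that the terms with $\tau(T_i)\geq\eps$ contribute
\[ \sum_i1\{\tau(T_i)\geq\eps\}\,\partial_tf(T_i,X_i)\{F_N(T_i)-T_i\}+o_p(N^{1/2}). \]
This double sum has a bounded kernel. By Hoeffding's decomposition it equals $\sum_if^\circ_\eps(T_i)+o_p(N^{1/2})$, where $f^\circ_\eps$ is defined like $f^\circ$ with the extra factor $1\{\tau(T)\geq\eps\}$. The difference $f^\circ-f_\eps^\circ$ has mean zero and $L^2$ norm at most $Cr_\eps$, where $r_\eps=\int_{\tau<\eps}\ell^C\tau^{-1/2}\to0$.

For the other terms, condition on $T_i=t$. If $\tau(t)\geq1/N$, then $|F_N(t)-t|$ has mean at most $C\{\tau(t)/N\}^{1/2}$, and $\tau(F_N(t))<\tau(t)/2$ has probability at most $Ce^{-cN\tau(t)}$. Use the derivative bound off this last event. Use the bound on $f$ on that event, and also when $\tau(t)<1/N$. The expected absolute contribution is then at most $CN^{1/2}r_\eps+\Lambda$. Let $N\to\infty$ and then $\eps\to0$.
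\end{proof}

\section{Proof of Theorem~\ref{thm:expand}}

Fix $\beta$. Apply Lemma~\ref{lem:sums}(a), with $\gamma=p+3$, to the coordinates of
\[ \Psi,\qquad\Psi',\qquad\dot\Psi+\Psi'v,\qquad\dot\Psi'+\Psi''v,\qquad\ddot\Psi+v\dot\Psi'^\top, \]
evaluated at $(\beta,h(t),x)$. Steps 2--4 are deterministic arguments on the resulting event. Let $|u|\leq N^{-1/8}$ and $K=1+N|u|^2$. Write $\Psi_k(z)=\Psi_{\beta+u}(z,X_{[k]})$. Let $\mu$ be the probability density proportional to $\exp\{-\sum_k\Psi_k(z_k)\}$ on the cone $z_1<\cdots<z_N$, and let $\av{\cdot}$ denote expectation under $\mu$. This density is log-concave.

\medskip\noindent\emph{Step 1: integration by parts.}
Let $W$ be a polynomial vector field with $W_k=W_{k+1}$ whenever $z_k=z_{k+1}$. It is tangent to the faces of the cone, and $\mu$ has exponential tails, so the divergence theorem gives
\begin{equation}
\label{eq:parts}
\sum_k\av{\Psi_k'(z_k)W_k}=\av{\operatorname{div}W}.
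\end{equation}
Take $W_k=z_k^r$ with $r$ odd, and put $M^r=N^{-1}\sum_k\av{|z_k|^r}$. By \eqref{eq:drift}, $cM^r\leq rM^{r-1}+C^r$, so $M\leq Cr$. Taking $r$ of order $\log N$ shows that each fixed moment of $\max_k|z_k|$ is at most $\Lambda$. Taking $r$ fixed shows that $\nabla\log L_N=-\sum_k\av{\dot\Psi_k(z_k)}$ satisfies
\begin{equation}
\label{eq:lip}
|\nabla\log L_N|\leq CN\quad\text{on $\BB$, for every data set}.
\end{equation}

\medskip\noindent\emph{Step 2: a reference configuration.}
Put $\bar z_k=h(t_k)$ and $\delta_k=z_k-\bar z_k$. For $k<N$, put
\[ d_k=z_{k+1}-z_k,\qquad\bar d_k=\bar z_{k+1}-\bar z_k,\qquad e_k=d_k-\bar d_k. \]
Then $1/\bar d_k=(N+1)q(\tilde t_k)$ for some $\tilde t_k\in[t_k,t_{k+1}]$, so $(\Lambda k_*)^{-1}\leq\bar d_k\leq C/k_*$. Let $k_0=\lceil N/2\rceil$. For a sequence $w$, define
\[ I_k(w)=\sum_{k_0\leq j<k}w_je_j-\sum_{k\leq j<k_0}w_je_j, \]
so that $\delta_k=\delta_{k_0}+I_k(1)$. The \emph{outer sums} of a sequence $(b_i)$ are $B_k=\sum_{i>k}b_i$ for $k\geq k_0$ and $B_k=-\sum_{i\leq k}b_i$ for $k<k_0$. Changing the order of summation gives
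\begin{equation}
\label{eq:abel}
\sum_kb_kI_k(w)=\sum_{k<N}B_kw_ke_k.
\end{equation}

Let $a_k=\Psi_k'(\bar z_k)$, let $A_k$ be its outer sums, and put $\alpha_k=A_k\bar d_k$. By \eqref{eq:euler} and Lemmas~\ref{lem:pop} and~\ref{lem:sums},
\begin{equation}
\label{eq:A}
A_k=Nq(t)+O\{\Lambda(k_*^{1/2}+k_*|u|)\}\quad\text{for every $t\in[t_k,t_{k+1}]$},
\end{equation}
and $|\sum_ka_k|\leq\Lambda(NK)^{1/2}$. We also have $A_k\geq ck_*$ for all $k$. Indeed, if $k_*\leq\eps N$ for a small constant $\eps$, then by \eqref{eq:rho1} the bound \eqref{eq:drift} applies to every term of the outer sum. For the other $k$, use \eqref{eq:A}. It follows that
\begin{equation}
\label{eq:alpha}
\alpha_k\geq\Lambda^{-1},\qquad\sum_k(\alpha_k-1)^2\leq\Lambda K,\qquad\sum_k(\alpha_k-1-\log\alpha_k)\leq\Lambda K,
\end{equation}
where the last bound uses $x-1-\log x\leq(x-1)^2/x$. By \eqref{eq:abel},
\begin{equation}
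\label{eq:energy}
\sum_k\Psi_k(z_k)=\sum_k\Psi_k(\bar z_k)+\delta_{k_0}\sum_ka_k+\sum_{k<N}A_ke_k+\Xi,
\end{equation}
where $\Xi=\sum_k\{\Psi_k(z_k)-\Psi_k(\bar z_k)-a_k\delta_k\}$ is a sum of nonnegative terms.

\medskip\noindent\emph{Step 3: the spacings are nearly independent exponentials.}
Let $\nu$ be the law of independent exponentials with rates $A_k$. Let $\kappa$ be the relative entropy, with respect to $\nu$, of the law of $(d_k)$ under $\mu$. It is finite by log-concavity. Put $K'=K+\kappa$. We will show that $K'\leq\Lambda K$.

For $D=\sum_kw_k(d_k-1/A_k)$ and $0<x\leq(2\max_k|w_k|/A_k)^{-1}$, the entropy inequality gives
\[ x\av{|D|}\leq\kappa+\log\int e^{x|D|}\,d\nu\leq\kappa+\log2+x^2\sum_kw_k^2/A_k^2. \]
Optimize over $x$. Then recenter, using $1/A_k-\bar d_k=(1-\alpha_k)/A_k$ and \eqref{eq:alpha}. The result is
\begin{equation}
\label{eq:linear}
\Bigl\langle\Bigl|\sum_kw_ke_k\Bigr|\Bigr\rangle\leq\Lambda\Bigl\{\Bigl(K'\sum_k\frac{w_k^2}{k_*^2}\Bigr)^{1/2}+K'\max_k\frac{|w_k|}{k_*}\Bigr\}.
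\end{equation}
If $\max_j|w_j|\leq\Lambda$, this bounds $\av{|I_k(w)|}$ by $\Lambda\{(K'/k_*)^{1/2}+K'/k_*\}$. Step~1 bounds it by $\Lambda$, since the spacings are positive. Together, these give
\begin{equation}
\label{eq:I}
\av{|I_k(w)|}\leq\Lambda(K'/k_*)^{1/2}.
\end{equation}

By the Gibbs variational principle, $\log L_N(\beta+u)$ is the maximum, over densities on the cone, of the differential entropy minus the mean of $\sum_k\Psi_k(z_k)$. The maximum is attained at $\mu$. Use the coordinates $(\delta_{k_0},d_1,\ldots,d_{N-1})$, which have unit Jacobian, and put
\[ \Omega=\sum_{k<N}(1+\log\bar d_k)-\sum_k\Psi_k(\bar z_k). \]
For a lower bound, take these coordinates independent, with $d_k$ exponential with mean $\bar d_k$, and $\delta_{k_0}$ uniform on a centered interval of length $N^{-1/2}$. The linear terms in \eqref{eq:energy} have mean zero. Each fixed $L^r$ norm of $\delta_k$ is $O(k_*^{-1/2})$, so $\Xi$ has mean at most $\Lambda\sum_kk_*^{-1}$. Hence
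\begin{equation}
\label{eq:lower}
\log L_N(\beta+u)\geq\Omega-\Lambda.
\end{equation}
Under $\mu$, the spacings have entropy $-\kappa+\sum_k(A_k\av{d_k}-\log A_k)$, and $\delta_{k_0}$ has entropy at most $\log2+\av{|\delta_{k_0}|}$. Subadditivity of entropy, \eqref{eq:energy} and \eqref{eq:alpha} therefore give
\begin{equation}
\label{eq:upper}
\log L_N(\beta+u)\leq\Omega-\kappa-\av{\Xi}+\Lambda K+\Lambda(NK)^{1/2}\av{|\delta_{k_0}|}.
\end{equation}

For $N/4\leq k\leq3N/4$ we have $|\bar z_k|\leq C$, so the $k$th term $\Xi_k$ of $\Xi$ is at least $c\delta_k^2/(1+|\delta_k|)$. By Cauchy--Schwarz and Step~1, $\av{|\delta_k|}^2\leq\Lambda\av{\Xi_k}$. Sum over these $k$, using $\delta_{k_0}=\delta_k-I_k(1)$ and \eqref{eq:I}. With $G=K'+\av{\Xi}$, this gives
\[ N\av{|\delta_{k_0}|}^2\leq\Lambda G. \]
Now \eqref{eq:lower} and \eqref{eq:upper} yield $G\leq\Lambda K+\Lambda(KG)^{1/2}$, and so $G\leq\Lambda K$. In particular,
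\begin{equation}
\label{eq:free}
K'\leq\Lambda K,\qquad|\log L_N(\beta+u)-\Omega|\leq\Lambda K.
\end{equation}
Under a log-concave law, the $L^4$ norm of an affine function is at most a universal constant times its $L^1$ norm \citep{borell}. So, if $\max_j|w_j|\leq\Lambda$,
\begin{equation}
\label{eq:local}
\av{\delta_k^4}^{1/2}+\av{I_k(w)^4}^{1/2}\leq\Lambda K/k_*.
\end{equation}

\medskip\noindent\emph{Step 4: the score.}
Work with one coordinate of the gradient and the corresponding coordinate of $v$. Put $v_k=v(\bar z_k)$ and $g_k=(v_{k+1}-v_k)/\bar d_k$. Then $g_k=g(\hat t_k)$ for some $\hat t_k\in[t_k,t_{k+1}]$. Let $\zeta_k=I_k((g_j))$ and $W_k=v_k+\zeta_k$. Since $W_{k+1}-W_k=g_kd_k$ and $W_{k_0}$ is constant, \eqref{eq:parts} applies with $\operatorname{div}W=\sum_kg_k$. Thus
\begin{equation}
\label{eq:exact}
\nabla\log L_N(\beta+u)=\sum_{k<N}g_k-\sum_k\av{\dot\Psi_k(z_k)+\Psi_k'(z_k)(v_k+\zeta_k)}.
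\end{equation}
Expand the expression in angle brackets to first order in $(u,\delta_k,\zeta_k)$. With all coefficients evaluated at $(\beta,\bar z_k,X_{[k]})$, the expansion is
\begin{equation}
\label{eq:four}
(\dot\Psi+\Psi'v)+(\ddot\Psi+v\dot\Psi'^\top)u+(\dot\Psi'+\Psi''v)\delta_k+\Psi'\zeta_k.
\end{equation}
The remainder is at most $\Lambda(1+|z_k|)^C(|u|^2+\delta_k^2+\zeta_k^2)$. By Step~1 and \eqref{eq:local}, the expected remainders sum to $O(\Lambda K)$.

By \eqref{eq:riemann}, the first term of \eqref{eq:four} and $\sum_kg_k$ together contribute $S_N+O(\Lambda)$ to \eqref{eq:exact}. By Lemma~\ref{lem:sums}(a), the second term contributes $-NJu+O(\Lambda N^{1/2}|u|)$, and $N^{1/2}|u|\leq K$.

The last two terms nearly cancel. Let $b_k$ be the coefficient of $\delta_k$, with outer sums $B_k$, and let $A_k^0$ be the value of $A_k$ at $u=0$. By \eqref{eq:abel}, these terms sum to
\[ \delta_{k_0}\sum_kb_k+\sum_{k<N}(B_k+A_k^0g_k)e_k. \]
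By \eqref{eq:g} and Lemma~\ref{lem:sums}(a), $|\sum_kb_k|\leq\Lambda N^{1/2}$ and $B_k=-Nq(\hat t_k)g_k+O(\Lambda k_*^{1/2})$. With \eqref{eq:A}, this gives $|B_k+A_k^0g_k|\leq\Lambda k_*^{1/2}$. By \eqref{eq:linear}, \eqref{eq:free} and \eqref{eq:local}, the last display has expectation $O(\Lambda K)$. This proves \eqref{eq:score}.

\medskip\noindent\emph{Step 5: the risk.}
At $u=0$, Stirling's formula, \eqref{eq:riemann} for $\log q$, and Lemma~\ref{lem:sums}(a) give $\Omega+\log N!=-NR(\beta)+O(\Lambda N^{1/2})$. With \eqref{eq:free}, this proves the bound in \eqref{eq:value} at each fixed point, with failure probability $O(N^{-p-3})$. Letting $N\to\infty$ in \eqref{eq:lip} shows that $R$ is Lipschitz. A union bound over a grid of mesh $1/N$ then proves \eqref{eq:value}.

By \eqref{eq:euler} and Fubini's theorem, $\E v'=\E(\Psi'v)$. So $\E s=-\E\dot\Psi$, and on our event $S_N/N=-\E\dot\Psi+O(\Lambda N^{-1/2})$. Integrating \eqref{eq:score} and using \eqref{eq:value}, we obtain
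\[ R(\beta+u)-R(\beta)=u^\top\E\dot\Psi+\tfrac12u^\top Ju+O\{\Lambda(N^{-1/2}+|u|^3)\}. \]
This statement is nonrandom and holds on an event of positive probability, so it is true. Taking $N=\lceil|u|^{-6}\rceil$ proves \eqref{eq:taylor}. \qed

\section{Proof of Theorem~\ref{thm:bvm}}

Apply Lemma~\ref{lem:sums}(b) to $f=-(\dot\Psi+\Psi'v)$, evaluated at $(\beta^\dagger,h(t),x)$. By \eqref{eq:euler} and \eqref{eq:g},
\[ \E(\partial_tf\mid T=t)=-\{(qg)'-q'g\}/q=-g'(t)\quad\text{for almost all $t$}. \]
Integration by parts gives $f^\circ=g-\int_0^1g$. With \eqref{eq:riemann}, we get
\[ \Delta_N:=N^{-1/2}S_N=N^{-1/2}\sum_is(Z_i,X_i)+o_p(1). \]
Since $\E s=-\E\dot\Psi=0$ at $\beta^\dagger$, this converges in distribution to $\nm(0,\Sigma)$.

Regularity, \eqref{eq:taylor} and compactness give $R(\beta^\dagger+u)-R(\beta^\dagger)\geq c|u|^2$ on $\BB$. Put $l_N(w)=\log\{L_N(\beta^\dagger+N^{-1/2}w)/L_N(\beta^\dagger)\}$. By Theorem~\ref{thm:expand}, with probability tending to one,
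\begin{align*}
l_N(w)&=w^\top\Delta_N-\tfrac12w^\top Jw+O\{\Lambda N^{-1/5}(1+|w|^2)\} &&\text{for $|w|\leq N^{3/10}$},\\
l_N(w)&\leq-cN^{3/5} &&\text{for $|w|>N^{3/10}$}.
\end{align*}
Hence any maximizer of $l_N$ is $J^{-1}\Delta_N+o_p(1)$. The second region has exponentially small posterior mass. On the first, the prior density is $\pi(\beta^\dagger)+o(1)$ and $l_N(w)\leq C(1+|\Delta_N|^2)-c|w|^2$. By dominated convergence, the difference between the posterior density of $w$ and the $\nm(J^{-1}\Delta_N,(\omega J)^{-1})$ density tends to zero in $L^1\{(1+|w|)\,dw\}$, in probability. This gives both the total variation statement and the statement about the mean. \qed

\medskip
Suppose that the two-group model holds at $\beta$. Then the quantile function of $H(Y)$ solves \eqref{eq:euler}, so $Z=H(Y)$. Integration by parts given $X$ shows that
\begin{gather*}
\E(s\mid X)=0,\qquad\E\{(v'-\Psi'v)\dot\Psi^\top\}=-\E(v\dot\Psi'^\top),\\
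\E\{(v'-\Psi'v)(v'-\Psi'v)^\top\}=\E(v'v'^\top+\Psi''vv^\top).
\end{gather*}
Together with $\E(\dot\Psi\dot\Psi^\top)=\E\ddot\Psi$ and \eqref{eq:J}, these show that $\beta$ is a stationary point of $R$ and that $\Sigma=J$.

\section{Proof of Theorem~\ref{thm:binormal}}

For $h\in\HH$, let $\mu_j$ and $\sigma_j$ be the mean and standard deviation of $h(T)$ in Group~$j$. Put
\[ \Gamma(h)=\lambda_0\log\sigma_0+\lambda_1\log\sigma_1-\int_0^1\log h',\qquad\chi(x)=\tfrac12x^2-\log x. \]
Up to a constant, the objective in \eqref{eq:risk} is
\begin{equation}
\label{eq:split}
\Gamma(h)+\lambda_0\{\chi(\sigma_0)+\mu_0^2/2\}+\lambda_1\{\chi(\sigma_1/b)+(\mu_1-a)^2/(2b^2)\}.
\end{equation}
Let $F_j$ be the distribution function of $T$ in Group~$j$, and let $O_j$ be the open interval where $0<F_j<1$. By \eqref{eq:overlap}, its length exceeds $\lambda_j$. So $O_0$ and $O_1$ intersect, and their union, which has full measure, is $(0,1)$.

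\medskip\noindent\emph{Existence.}
Choose compact intervals $D_j\subset O_j$ with lengths $|D_j|>\lambda_j$; they also intersect. Monotonicity and Chebyshev's inequality give $|h-\mu_j|\leq C\sigma_j$ on $D_j$, with $C$ independent of $h$. Suppose that $\sigma_j\leq\sigma_{1-j}$. Then $|\mu_1-\mu_0|$, and hence the pooled standard deviation of $h(T)$, is at most $C\sigma_{1-j}$. Now $\int\log h'$ is the differential entropy of $h(T)$. Conditioning on whether $T\in D_j$ and using the Gaussian entropy bound, we get
\[ \int_0^1\log h'\leq C+|D_j|\log\sigma_j+(1-|D_j|)\log\sigma_{1-j}. \]
Thus $\Gamma(h)\geq c|\log(\sigma_1/\sigma_0)|-C$. An upper bound on \eqref{eq:split} therefore bounds $\log\sigma_0$, $\log\sigma_1$, $\log b$, $\mu_0$, $\mu_1$ and $a$, in turn, in absolute value. So the continuous function $R$ tends to infinity with $|\beta|$ and attains its minimum.

\medskip\noindent\emph{Uniqueness.}
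By \eqref{eq:taylor}, $\beta$ is stationary exactly when $h=h_\beta$ has $\mu_1=a$ and $\sigma_1=b$. In that case the identities $\E\Psi'=0$ and $\E(\Psi'Z)=1$, which follow from \eqref{eq:euler}, give
\begin{equation}
\label{eq:moments}
(\mu_0,\sigma_0,\mu_1,\sigma_1)=(0,1,a,b).
\end{equation}
By Hoeffding's covariance formula,
\[ \nu_j(dt,dt')=\sigma_j^{-2}\{F_j(t\wedge t')-F_j(t)F_j(t')\}\,h'(t)h'(t')\,dt\,dt' \]
is a symmetric probability measure, with positive density on $O_j^2$. Its marginal density is $h'(t)\sigma_j^{-2}\cov_j\{Z,1(T>t)\}$. So \eqref{eq:euler} says that $\lambda_0\nu_0+\lambda_1\nu_1$ has uniform marginals.

For a function $y$ on $(0,1)$, write $y^+(t,t')=y(t)+y(t')$. If $\tilde h\in\HH$ and $y=\log(\tilde h'/h')$, then
\[ \Gamma(\tilde h)-\Gamma(h)=\frac12\sum_j\lambda_j\Bigl\{\log\int e^{y^+}d\nu_j-\int y^+d\nu_j\Bigr\}\geq0 \]
by Jensen's inequality. Equality forces $y$ to be constant on each $O_j$, and hence on $(0,1)$. So $h$ is the only minimizer of $\Gamma$, up to increasing affine maps. The other terms in \eqref{eq:split} are minimized exactly when \eqref{eq:moments} holds. Thus any stationary point is the unique minimizer of $R$.

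\medskip\noindent\emph{Curvature.}
For $u=(u_1,u_2)$, let $w=u^\top v$ and $y=w'\circ h$. Write $\E_j$ for expectation in Group~$j$. At $\beta^\dagger$, formula \eqref{eq:J} reads
\[ u^\top Ju=\E w'^2+\lambda_0\E_0w^2+\lambda_1b^{-2}\E_1\{(w-u_1)^2-4u_2(Z-a)w+2u_2^2(Z-a)^2\}. \]
We have $\E w'^2=\sum_j\lambda_j\int y(t)^2\,d\nu_j$. The covariance formula gives $\cov_j(w,w)=\sigma_j^2\int y(t)y(t')\,d\nu_j$ and $\cov_1(Z,w)=b^2\int y(t)\,d\nu_1$. Therefore
\[ u^\top Ju=\lambda_0\Bigl\{(\E_0w)^2+\frac12\int(y^+)^2d\nu_0\Bigr\}+\lambda_1\Bigl\{\frac{(\E_1w-u_1)^2}{b^2}+\frac12\int(y^+-2u_2)^2d\nu_1\Bigr\}. \]
If this vanishes, then $y=0$ on $O_0$ and $y=u_2$ on $O_1$. Hence $u_2=0$ and $w$ is constant. It follows that $w=0$ and $u_1=0$. This proves (a) and the first claim in (b).

\medskip\noindent\emph{The flat prior.}
Write $\eta=\log b$ and $\bar L_N(\eta)=\int L_N(a,\eta)\,da$. We use the theorem of \citet{prekopa} that marginals of log-concave functions are log-concave. It shows at once that $L_N$ is log-concave in $a$. Next, integrate out $a$ and the common location of the $z_k$, and write the spacings as $e^{y_k}$. This gives
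\[ \bar L_N(\eta)\propto\int_{\RR^{N-1}}\exp\Bigl\{\sum_ky_k-(m-1)\eta-\tfrac12e^{-2\eta}Q_1-\tfrac12Q_0\Bigr\}\,dy, \]
where $Q_j$ is the centered sum of squares of the latent variables in Group~$j$. It is proportional to the sum of their squared pairwise differences, so it is a polynomial in the $e^{y_k}$ with nonnegative coefficients. The exponent is therefore concave in $(\eta,y)$, and $\bar L_N$ is log-concave.

Take $\BB=[a^\dagger-M,a^\dagger+M]\times[\eta^\dagger-1,\eta^\dagger+1]$, with $M$ so large that $R(a^\dagger\pm M,\eta)\geq R(a^\dagger,\eta)+1$ for $|\eta-\eta^\dagger|\leq1$. Work on the event \eqref{eq:value}. Log-concavity in $a$ gives
\[ \int_{|a-a^\dagger|>M}L_N(a,\eta)\,da\leq e^{-cN}L_N(\beta^\dagger),\quad|\eta-\eta^\dagger|\leq1. \]
By \eqref{eq:value} again, $\bar L_N(\eta^\dagger\pm1)\leq e^{-cN}L_N(\beta^\dagger)$, whereas \eqref{eq:lip} gives $\bar L_N(\eta^\dagger)\geq cN^{-1}L_N(\beta^\dagger)$. Log-concavity of $\bar L_N$ now shows that $\int_{\BB^c}L_N\leq e^{-cN}L_N(\beta^\dagger)$. By \eqref{eq:lip}, $\int_\BB L_N\geq cN^{-2}L_N(\beta^\dagger)$. So the posterior is proper on this event and has exponentially small mass outside $\BB$. Since $\vartheta$ is bounded, Theorem~\ref{thm:bvm} completes the proof. \qed

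\section{Proof of Theorem~\ref{thm:bias}}

By \eqref{eq:moments}, the difference $h(F(U))-h(F(V))$ has mean $a^\dagger$ and variance $1+b^{\dagger2}$. Its mean divided by its standard deviation is thus $\Phi^{-1}(\theta^\dagger)$, and it is positive with probability $\theta^\star$. Cantelli's inequality gives \eqref{eq:region}.

Conversely, let $f_1$ be a continuous, compactly supported density with mean $a$ and variance $b^2$. Define
\[ \rho(z)=\phi(z)\Bigl\{c_\lambda+\lambda\int_{-\infty}^z\Bigl(y-\frac{y-a}{b^2}\Bigr)\frac{f_1(y)}{\phi(y)}\,dy\Bigr\},\qquad f_0=\frac{\rho-\lambda f_1}{1-\lambda}, \]
with $c_\lambda$ chosen so that $\int\rho=1$. As $\lambda\to0$, $f_0/\phi\to1$ uniformly, so $f_0$ is a positive density for small $\lambda$. Take $U\sim f_1$ and $V\sim f_0$. These overlap, and their pooled density satisfies
\[ \rho'(z)=-\lambda b^{-2}(z-a)f_1(z)-(1-\lambda)zf_0(z). \]
So the pooled quantile function solves \eqref{eq:euler} at $(a,b)$. By Theorem~\ref{thm:binormal}(a), $(a^\dagger,b^\dagger)=(a,b)$, while $\theta^\star\to\int\Phi f_1$ as $\lambda\to0$.

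Fix $r,y\in(0,1)$ and $M>0$. Let $f_1$ approximate the distribution with mass $r$ at $M(1-y)$ and mass $1-r$ at $-My$. Letting $M\to\infty$ shows that
\[ \bigl(\theta^\star,\Phi^{-1}(\theta^\dagger)\bigr)=\Bigl(r,\frac{r-y}{\{r(1-r)\}^{1/2}}\Bigr) \]
is a limit of attainable pairs. These points fill the interior of \eqref{eq:region}.

Finally, if $t=\Phi^{-1}(\theta^\dagger)\geq0$, the region is $t^2/(1+t^2)\leq\theta^\star<1$. On it, $\theta^\star-\theta^\dagger\leq1/2$, which is the value at $t=0$ of the function maximized in the theorem. The case $t\leq0$ is symmetric. This gives the stated supremum. \qed

\section{Proof of Theorem~\ref{thm:no}}

Since $Y$ and $Z$ almost surely order the observations in the same way, we may work with $Z$. Let $f_j$ be $\lambda_j$ times its density in Group~$j$, and let $\psi_j=\Psi'_{\beta^\dagger}(\cdot,j)$. Take a compact subinterval $I$ of the given interval, and put $r=1/(\psi_0-\psi_1)$ on it. For a smooth $W$ supported in the interior of $I$, define
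\[ \xi_1=r\,(W''+\psi_0W'),\qquad\xi_0=W'-\xi_1, \]
extended by zero. Then
\begin{equation}
\label{eq:fiber}
(\xi_0+\xi_1)'+\psi_0\xi_0+\psi_1\xi_1=0.
\end{equation}
Integration by parts gives
\[ \int\xi_1W=-\int rW'^2+\int(r\psi_0-r')WW'. \]
The function $r$ has constant sign and is bounded away from zero, and $\int|WW'|\leq|I|\int W'^2$. So, after shortening $I$, we have $\int\xi_1W\neq0$ for every $W\neq0$. The space of such $W$ is infinite-dimensional, so we can choose $W\neq0$ satisfying the $p+1$ linear constraints
\begin{equation}
\label{eq:constraints}
\int\xi_1=0,\qquad\sum_j\int\dot\Psi_{\beta^\dagger}(z,j)\,\xi_j(z)\,dz=0.
\end{equation}
Then $\int\xi_0=0$ too. Define $\prob^\eps$ by $d\prob^\eps/d\prob=1+\eps\xi_X(Z)/f_X(Z)$ for $0\leq\eps\leq\eps_0$, where $\eps_0$ is small enough to keep this ratio in $[1/2,2]$. The group proportions are unchanged. Let $R_\eps$ be the rank risk of $\prob^\eps$.

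\medskip\noindent\emph{The target does not move.}
By \eqref{eq:fiber}, the quantile function of $Z$ under $\prob^\eps$ solves \eqref{eq:euler} at $\beta^\dagger$. By \eqref{eq:constraints}, $\beta^\dagger$ is then a stationary point of $R_\eps$. Writing each $h\in\HH$ as a map $H$ composed with this quantile function, we get
\[ R_\eps(\beta)-R_\eps(\beta^\dagger)=\inf_H\E^\eps\{\Psi_\beta(H(Z),X)-\log H'(Z)-\Psi_{\beta^\dagger}(Z,X)\}. \]
The infimum is over continuously differentiable $H$ with $H'>0$ for which $H(Z)$ has all moments and $\log H'(Z)$ is integrable. This class does not depend on $\eps$. So the left side is an infimum of affine functions of $\eps$, and is concave in $\eps$.

At $\eps=0$ it is at least $c|\beta-\beta^\dagger|^2$, by regularity. At $\eps=\eps_0$ it is at least $-C|\beta-\beta^\dagger|^2$, by \eqref{eq:taylor}, stationarity and compactness. By concavity, for small $\eps$ it is at least $\tfrac c2|\beta-\beta^\dagger|^2$ on all of $\BB$. With \eqref{eq:taylor}, this shows that $\prob^\eps$ is regular with minimizer $\beta^\dagger$.

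\medskip\noindent\emph{The AUC does move.}
The AUC of $\prob^\eps$ is
\[ \frac1{\lambda_0\lambda_1}\iint_{y<z}(f_1+\eps\xi_1)(z)\,(f_0+\eps\xi_0)(y)\,dy\,dz. \]
Since $\xi_0=W'-\xi_1$ and $\int\xi_1=0$, the coefficient of $\eps^2$ is $(\lambda_0\lambda_1)^{-1}\int\xi_1W\neq0$. So the AUC equals $\theta^\dagger$ for at most two values of $\eps$. For every other small $\eps>0$, Theorem~\ref{thm:bvm} shows that the posterior concentrates at a wrong value. \qed

\end{document}
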